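\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}
\newtheorem{exs}[theorem]{Examples}
\numberwithin{equation}{section}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\RR}{\mathbb{R}}

\title{Optimal spectral inequalities for collocation matrices\\ of normalized B-bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among the normalized totally positive bases of a space of functions, the normalized B-basis is known to maximize the minimal eigenvalue and the minimal singular value of the collocation matrix at given nodes. For nonsingular collocation matrices, we prove that it minimizes the whole vector of numbers $1/\lambda_i-1$ in the order of weak log-majorization. This result is complete: a function of the eigenvalues is minimized by the normalized B-basis, in every space and at all such nodes, if and only if it is monotone for this order. For collocation matrices of full column rank we prove an analogous majorization of the singular values, and we determine all the products of powers of singular values that the normalized B-basis always maximizes. In the square case this gives comparisons of the maximal singular values and of the $2$-norm condition numbers by sharp powers of the ratio of the determinants.
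\end{abstract}

\noindent{\bf Key words.} totally positive matrices, stochastic matrices, B-basis, eigenvalues, singular values, log-majorization

\smallskip
\noindent{\bf AMS subject classifications.} 15A42, 15B48, 15A18, 65F35, 65D17

\section{Introduction}

A real matrix is called \emph{totally positive} (TP) when it has no negative minor, and \emph{strictly totally positive} (STP) when all its minors are positive (see \cite{ando,pinkus}). Such matrices enter approximation theory and geometric design through collocation. Let $u=(u_1,\ldots,u_n)$, $n\ge2$, be a basis of a space $\mathcal U$ of real functions on an interval. Its \emph{collocation matrix} at the nodes $t_1<\cdots<t_N$ is the $N\times n$ matrix $(u_j(t_i))$. The basis is \emph{normalized totally positive} (NTP) if all these matrices are TP and $u_1+\cdots+u_n=1$. Carnicer and Pe\~na \cite{cp} showed that all the NTP bases of $\mathcal U$ are generated by a single one, the \emph{normalized B-basis}. The Bernstein basis, the B-splines and their rational versions are normalized B-bases.

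Let $M$ and $A$ be the collocation matrices, at the same nodes, of the normalized B-basis and of another NTP basis of $\mathcal U$. We order eigenvalues and singular values as $\lambda_1\ge\cdots\ge\lambda_n$ and $\sigma_1\ge\cdots\ge\sigma_n$. For $N=n$, Delgado and Pe\~na \cite{dp} proved that
\begin{equation}\label{eq:known}
\lambda_n(A)\le\lambda_n(M),\qquad \sigma_n(A)\le\sigma_n(M),
\end{equation}
and that $\kappa_\infty(M)\le\kappa_\infty(A)$ in the nonsingular case. They also showed by examples that neither $\sigma_1$ nor $\kappa_2$ is monotone. The minimal eigenvalue had been considered earlier in connection with progressive iterative approximation \cite{pia}. Later work extended these properties to tensor products \cite{dop} and obtained related ones for the modified Richardson method \cite{rich} and for the conditioning of Wronskian matrices \cite{wron}. As far as we know, the remaining eigenvalues and singular values have not been compared.

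In this paper we extend both inequalities of \eqref{eq:known} to the whole spectrum and prove converses. If $M$ is nonsingular, then
\begin{equation}\label{eq:intro1}
\prod_{i=k}^n\Big(\frac1{\lambda_i(M)}-1\Big)\le\prod_{i=k}^n\Big(\frac1{\lambda_i(A)}-1\Big),\qquad k=1,\ldots,n.
\end{equation}
The case $k=n$ is the first inequality of \eqref{eq:known}. The family \eqref{eq:intro1} is strictly stronger than the comparison of the products $\lambda_k\cdots\lambda_n$. In fact, every inequality between the values of one function at the two spectra that holds for all such $M$ and $A$ follows from \eqref{eq:intro1}. If $M$ is $N\times n$ of rank $n$, then \eqref{eq:intro1} also holds with $\sigma_i^2/N$ in place of $\lambda_i$. Moreover, for real exponents $w_1,\ldots,w_n$, the inequality
\begin{equation}\label{eq:intro2}
\prod_{i=1}^n\sigma_i(A)^{w_i}\le\prod_{i=1}^n\sigma_i(M)^{w_i}
\end{equation}
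holds for all such $M$ and $A$ if and only if $w=(w_1,\ldots,w_n)$ belongs to
\begin{equation}\label{eq:W}
W_n:=\big\{(c^2+y_1^2,\ldots,c^2+y_n^2):\ c,y_1,\ldots,y_n\ge0,\ \ y_i-y_k\le2c\ \text{ for all } i<k\big\}.
\end{equation}
The second inequality of \eqref{eq:known} is the case $w=(0,\ldots,0,1)$. The set $W_n$ contains all the nonnegative nondecreasing vectors. It also contains every positive vector, in any order, whose entries differ by a factor of at most $3+2\sqrt2$. For nonsingular $M$ and $\delta=\det A/\det M$, one consequence is
\[
\delta\,\kappa_2(M)\le\kappa_2(A)\le\delta^{-\sqrt2}\,\kappa_2(M),
\]
where both exponents are best possible.

As in \cite{dp}, the inequalities are proved for one elementary corner cutting at a time. For a single step, the Perron--Frobenius argument of \cite{dp} is replaced here by a property of pencils of polynomials with nonnegative zeros and by a differential inequality for the singular values.

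The paper has three further sections. Section 2 gathers the notation and the auxiliary results on B-bases, majorization and singular vectors. Section 3 contains the inequalities and their converses. Section 4 gives examples and indicates what remains open.

\section{Basic notations and auxiliary results}

We write $e_1,\ldots,e_n$ for the canonical vectors and $e=(1,\ldots,1)^T$. A nonnegative matrix $X$ is \emph{stochastic} if $Xe=e$. The matrix of $k\times k$ minors of $X$ is denoted by $C_k(X)$. It satisfies $C_k(XY)=C_k(X)C_k(Y)$ and $\|C_k(X)\|_2=\sigma_1(X)\cdots\sigma_k(X)$.

We use the following classical facts \cite{ando,pinkus}. Products of TP matrices are TP, and the product of an STP matrix and a nonsingular TP matrix is STP. The eigenvalues of a nonsingular TP matrix are positive, and those of a square STP matrix are also distinct. Every TP matrix is a limit of STP matrices.

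For indices $j,l$ with $|j-l|=1$, the \emph{elementary corner cutting matrices} are
\begin{equation}\label{eq:E}
E(\theta)=I+\theta R,\qquad R=e_j(e_l-e_j)^T,\qquad 0\le\theta<1.
\end{equation}
They are nonsingular, stochastic and TP. Since $R^2=-R$, for $s,t\ge0$ we have
\begin{equation}\label{eq:param}
E\big(s/(1+s)\big)^{-1}=I-sR,\qquad \exp(tR)=E\big(1-\exp(-t)\big).
\end{equation}
Part (i) of the next theorem is Theorem 2.6 of \cite{pbook}, in the form given in Section 2 of \cite{dp}. Part (ii) is Theorem 4.2 of \cite{cp}.

\begin{theorem}\label{thm:known}
\begin{itemize}
\item[(i)] Every nonsingular stochastic TP matrix is a product of matrices of the form \eqref{eq:E}.
\item[(ii)] A space with an NTP basis has a unique NTP basis $b$, its normalized B-basis, such that the NTP bases of the space are exactly the systems $bK$ with $K$ nonsingular, stochastic and TP.
\end{itemize}
\end{theorem}

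The following lemma will turn matrix examples into examples of B-bases.

\begin{lemma}\label{lem:real}
Every $n\times n$ stochastic STP matrix $M$ is a collocation matrix of the normalized B-basis of an $n$-dimensional space of continuous functions on $[0,1]$.
\end{lemma}

\begin{proof}
If the row $(x,x^2,\ldots,x^n)$ is appended below an STP matrix, each new minor is a polynomial in $x$ with positive leading coefficient. So the matrix remains STP for large $x$. The same is true if $(x^n,\ldots,x^2,x)$ is added on top. We start from $M$, add rows alternately at both ends with $x\to\infty$, and divide each new row by its sum. This gives stochastic rows $\rho_k$, $k\in\mathbb Z$, all of whose minors are positive.

Choose increasing points $\tau_k\in(0,1)$ tending to $0$ as $k\to-\infty$ and to $1$ as $k\to+\infty$. Let $b=(b_1,\ldots,b_n)$ interpolate $\rho_k$ at $\tau_k$ piecewise linearly, with $b(0)=e_1^T$ and $b(1)=e_n^T$. Then $b$ is continuous and has $M$ as a collocation matrix. It is NTP because linear B-splines are NTP. By construction, $\inf_k b_l(\tau_k)/b_j(\tau_k)=0$ for all $l\ne j$.

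Let $b^*$ be the normalized B-basis of the span of $b$. If $b\neq b^*$, Theorem \ref{thm:known} gives $b=\tilde b\,E(\theta)$ with $\tilde b$ nonnegative and $\theta>0$. Then $b_l=\tilde b_l+\theta\tilde b_j\ge\theta b_j$, a contradiction.
\end{proof}

For $x,y\in[0,\infty)^m$, we write $x\preceq y$ if, for each $k\le m$, the product of the $k$ largest entries of $x$ does not exceed the product of the $k$ largest entries of $y$. This is \emph{weak log-majorization}. Its standard properties are collected next.

\begin{lemma}\label{lem:maj}
\begin{itemize}
\item[(i)] If $x\preceq y$ and $x'\preceq y'$, then $(x,x')\preceq(y,y')$.
\item[(ii)] If $x\preceq y$, then $y$ is obtained from $x$ by finitely many permutations and moves of two kinds: {\rm(a)} increasing one entry; {\rm(b)} replacing two entries $x_i\ge x_k>0$ by $tx_i$ and $x_k/t$, with $t>1$.
\item[(iii)] If $x\preceq y$, $\alpha>0$ and $\beta\ge0$, then $\alpha x+\beta e\preceq\alpha y+\beta e$.
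\end{itemize}
\end{lemma}

\begin{proof}
For (i), the largest product of $k$ entries of $(x,x')$ is the maximum, over $k_1+k_2=k$, of the largest product of $k_1$ entries of $x$ times the largest product of $k_2$ entries of $x'$.

For (ii), suppose that $x$ has $p$ positive entries. Then the $p$ largest entries of $y$ are positive, and the logarithms of these two $p$-tuples are related by weak majorization. By 5.A.9 and 2.B.1 of \cite{moa}, the second tuple is reached from the first by permutations and moves (a) and (b). The zero entries of $x$ are then raised by moves (a).

By (i) and (ii), it is enough to check (iii) for the entries involved in one move. This is clear for (a). For (b), both $\alpha tx_i+\beta$ and $(\alpha tx_i+\beta)(\alpha x_k/t+\beta)$ are nondecreasing for $t\ge1$.
\end{proof}

The next lemma is the key to the eigenvalue inequalities. The first step of its proof is the classical construction of a common interlacer \cite{fell,dedieu}. Additive majorization of the zeros along pencils is studied in \cite{borcea,grib}, and the combination of a determinantal representation with convexity is used for additive majorization in \cite{bb}.

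\begin{lemma}\label{lem:pencil}
Let $p$ be a monic real polynomial of degree $n$ and $q$ a real polynomial of smaller degree. Suppose that, for every $s\ge0$, all the zeros of $p+sq$ are real and nonnegative, and let $x(s)$ be the vector of these zeros. Then $x(s)\preceq x(s')$ for $0\le s\le s'$.
\end{lemma}

\begin{proof}
We may assume that $q\ne0$ and, by Lemma \ref{lem:maj} (i), that $p$ and $q$ are coprime. By continuity it is enough to consider $s>0$. The zeros of $p+sq$ are the solutions of $\varphi(z)=s$, where $\varphi=-p/q$. Near a multiple solution, $\varphi$ would take real values close to $s$ at nonreal points, which contradicts the hypothesis. Hence the zeros $x_1(s)>\cdots>x_n(s)$ are simple.

Since $\varphi(x_i(s))=s$, each $x_i$ is continuous and injective on $(0,\infty)$, and their ranges are pairwise disjoint open intervals. If $z_i:=\inf_{s>0}x_i(s)$, then
\begin{equation}\label{eq:inter}
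x_1(s)>z_1>x_2(s)>z_2>\cdots>x_n(s)>z_n\ge0\qquad(s>0).
\end{equation}
Put $m(z)=\prod_i(z-z_i)$. Expanding in partial fractions,
\[
p(z)+sq(z)=m(z)\Big(1-\sum_{i=1}^n\frac{\beta_i(s)}{z-z_i}\Big),\qquad
\beta_i(s)=-\frac{p(z_i)+sq(z_i)}{m'(z_i)}.
\]
By \eqref{eq:inter}, $p(z_i)+sq(z_i)$ has sign $(-1)^i$, while $m'(z_i)$ has sign $(-1)^{i-1}$. So $\beta_i$ is an affine function that is positive on $(0,\infty)$, and therefore it is nondecreasing.

For $v\in\RR^n$, let $B(v)$ be the $n\times(n+1)$ matrix obtained by appending the column $v$ to $\diag(\sqrt{z_1},\ldots,\sqrt{z_n})$. If $v_i=\sqrt{\beta_i(s)}$, then the characteristic polynomial of $B(v)B(v)^T=\diag(z_i)+vv^T$ is $p+sq$. Thus
\[
x_1(s)\cdots x_k(s)=\|C_k(B(v))\|_2^2 .
\]
Every minor of $B(v)$ is affine in $v$, so $\|C_k(B(v))\|_2$ is a convex function of $v$. It is also even in each $v_i$, because changing the sign of $v_i$ amounts to changing the signs of row $i$ and column $i$ of $B(v)$. Hence it is nondecreasing in each $v_i\ge0$, and the result follows.
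\end{proof}

We now turn to singular values. Those of an $N\times n$ STP matrix $X$ with $N\ge n$ are distinct, because $X^TX$ is STP. Given an orthonormal basis $(v_1,\ldots,v_n)$ of $\RR^n$ and indices $j,l$ with $|j-l|=1$, we set
\begin{equation}\label{eq:xi}
\xi_i=e_j^Tv_i,\quad \eta_i=e_l^Tv_i,\qquad\text{so that}\qquad
\sum_i\xi_i^2=\sum_i\eta_i^2=1,\quad\sum_i\xi_i\eta_i=0 .
\end{equation}

\begin{lemma}\label{lem:der}
Let $X$ be an $N\times n$ STP matrix, $N\ge n$, and let $v_i$ be a unit right singular vector for $\sigma_i(X)$. With the notation \eqref{eq:E} and \eqref{eq:xi},
\begin{equation}\label{eq:der}
\frac{d}{dt}\log\sigma_i\big(X\exp(tR)\big)\Big|_{t=0}=-(\xi_i^2-\xi_i\eta_i),
\end{equation}
and
\begin{equation}\label{eq:partial}
S_k:=\sum_{i=1}^k\xi_i\eta_i\ge0,\qquad k=1,\ldots,n.
\end{equation}
\end{lemma}

\begin{proof}
Let $G=X^TX$ and let $Z$ be any real $n\times n$ matrix. At $t=0$, the derivative of the simple eigenvalue $\sigma_i(X\exp(tZ))^2$ is $v_i^T(Z^TG+GZ)v_i=2\sigma_i(X)^2\,v_i^TZv_i$. So the logarithmic derivative of $\sigma_i$ is $v_i^TZv_i$, and $Z=R$ gives \eqref{eq:der}.

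Now take $Z=e_je_l^T$. For $t\ge0$, the matrix $\exp(tZ)=I+tZ$ is TP and its principal minors equal $1$. Therefore $C_k(X\exp(tZ))\ge C_k(X)\ge0$ entrywise. The spectral norm is monotone on nonnegative matrices, so $\sigma_1\cdots\sigma_k$ is at least as large for $X\exp(tZ)$ as for $X$. Its logarithmic derivative at $t=0$ is $S_k$.
\end{proof}

Let us call an orthonormal basis $(v_1,\ldots,v_n)$ \emph{admissible} if, for each $k$, the $k\times k$ minors of $[v_1\cdots v_k]$ are all nonnegative or all nonpositive. These bases represent the totally nonnegative flags. Their relation with the eigenvectors of STP matrices goes back to Gantmacher and Krein (see Section 4 of \cite{bk}). We need the following version for stochastic matrices.

\begin{lemma}\label{lem:frames}
\begin{itemize}
\item[(i)] Every admissible basis is a limit of bases of right singular vectors of $n\times n$ stochastic STP matrices. In particular, it satisfies \eqref{eq:partial}.
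\item[(ii)] Take admissible bases of the subspaces spanned by $e_1,\ldots,e_j$ and by $e_{j+1},\ldots,e_n$. Any merging of the two lists that preserves the order of each is admissible.
\item[(iii)] In such a merging, let $f$ and $g$ be consecutive vectors from the first and second list, respectively, and let $\alpha\in[0,\pi/2]$. For a suitable $\epsilon=\pm1$, the basis remains admissible when they are replaced by
\begin{equation}\label{eq:rot}
\sin\alpha\,f+\epsilon\cos\alpha\,g,\qquad \cos\alpha\,f-\epsilon\sin\alpha\,g .
\end{equation}
This can be done simultaneously for several disjoint pairs.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $V=[v_1\cdots v_n]$, and let $\pi_k$ be the vector of $k\times k$ minors of its first $k$ columns. Changing signs of columns, we may assume that $\pi_k\ge0$ for all $k$. If $T$ is STP and close to $I$, Gram--Schmidt applied to $TV$ gives an orthogonal matrix close to $V$ whose vectors $\pi_k$ are entrywise positive. So we may assume that $\pi_k>0$ for all $k$.

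Put $Y_\tau=V\diag(1,\tau,\ldots,\tau^{n-1})V^T$. As $\tau\to0^+$, we have $\tau^{-k(k-1)/2}C_k(Y_\tau)\to\pi_k\pi_k^T$, so $Y_\tau$ is STP for small $\tau$. Let $D_\tau$ be the positive diagonal matrix for which $X_\tau=D_\tau Y_\tau$ is stochastic. Since $Y_\tau e\to(v_1^Te)v_1>0$, the matrices $D_\tau$ converge to a nonsingular matrix $D_0$. Hence
\[
\tau^{-k(k-1)/2}C_k(X_\tau)\to\big(C_k(D_0)\pi_k\big)\pi_k^T .
\]
The limit has rank one, so the leading right singular vector of $C_k(X_\tau)$ tends to $\pi_k$, up to sign. This vector consists of the $k\times k$ minors of the first $k$ right singular vectors of $X_\tau$. Therefore their span tends to that of $v_1,\ldots,v_k$. Since this holds for all $k$, the right singular vectors tend to $v_1,\ldots,v_n$, up to signs.

(ii) After a permutation of columns, the first $k$ vectors form a block diagonal matrix. Its nonzero maximal minors are products of one maximal minor of each block.

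(iii) Let the pair occupy positions $k$ and $k+1$. Among the spans of initial segments of the basis, only that of dimension $k$ changes. By (ii), each of the matrices $[v_1\cdots v_{k-1}\,f]$ and $[v_1\cdots v_{k-1}\,g]$ has maximal minors of one sign. Choose $\epsilon$ so that these two signs agree when $g$ is replaced by $\epsilon g$. Disjoint pairs affect different spans, so they can be treated independently.
\end{proof}

We finish with the properties of the set \eqref{eq:W} that will be used. Let $\gamma:=3+2\sqrt2$.

\begin{rem}\label{rem:W}
\begin{itemize}
\item[(a)] Taking $c=0$, we see that $W_n$ contains every $w$ with $0\le w_1\le\cdots\le w_n$.
\item[(b)] If $p>0$ and $p\le w_i\le\gamma p$ for all $i$, then $w\in W_n$. Indeed, with $c^2=p/(4-2\sqrt2)$, all the numbers $y_i=\sqrt{w_i-c^2}$ lie in $[(\sqrt2-1)c,(\sqrt2+1)c]$.
\item[(c)] Every $w\in W_n$ satisfies $0\le w_i\le\gamma w_k$ for $i<k$, because
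\[
\gamma(c^2+y^2)-c^2-(y+2c)^2=2(\sqrt2+1)\big(y-(\sqrt2-1)c\big)^2\ge0 .
\]
These conditions do not characterize $W_n$. For instance, $(0,2,1)\notin W_3$.
\end{itemize}
\end{rem}

\section{Main results}

We first describe the effect of one elementary corner cutting on the whole spectrum of a TP matrix.

\begin{theorem}\label{thm:elem}
Let $E$ be a matrix of the form \eqref{eq:E}.
\begin{itemize}
\item[(i)] If $M$ is an $n\times n$ nonsingular TP matrix and $r\ge\|M\|_\infty$, then
\[
\big(r/\lambda_i(M)-1\big)_{i=1}^n\preceq\big(r/\lambda_i(ME)-1\big)_{i=1}^n .
\]
\item[(ii)] If $M$ is an $N\times n$ TP matrix of rank $n$ and $w\in W_n$, then
\[
\prod_{i=1}^n\sigma_i(ME)^{w_i}\le\prod_{i=1}^n\sigma_i(M)^{w_i}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) For $s\ge0$, let $M_s=ME(s/(1+s))$. This matrix is nonsingular and TP, and it has the same row sums as $M$. So its eigenvalues lie in $(0,r]$. By \eqref{eq:param},
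\[
rM_s^{-1}-I=(rM^{-1}-I)-s\,rRM^{-1}.
\]
Since $RM^{-1}$ has rank one, the characteristic polynomial of this matrix has the form $p+sq$, with $p$ monic of degree $n$ and $\deg q<n$. Its zeros $r/\lambda_i(M_s)-1$ are nonnegative for every $s\ge0$. Now apply Lemma \ref{lem:pencil}.

(ii) By continuity we may assume that $M$ is STP. Then so is $M\exp(tR)$ for all $t\ge0$. By \eqref{eq:param} and Lemma \ref{lem:der}, applied at each $t$, it suffices to prove that
\begin{equation}\label{eq:form}
\sum_{i=1}^nw_i(\xi_i^2-\xi_i\eta_i)\ge0
\end{equation}
whenever \eqref{eq:xi} and \eqref{eq:partial} hold. Write $w_i=c^2+y_i^2$ as in \eqref{eq:W}, and define
\[
d_i:=\min_{k\ge i}\,(y_k+c)^2 .
\]
This sequence is nondecreasing. For $k\ge i$ we have $|y_i-c|\le y_k+c$. Hence $(y_i-c)^2\le d_i\le(y_i+c)^2$, that is, $|w_i-d_i|\le2cy_i$. Using $\sum\xi_i^2=\sum\eta_i^2$ and summing by parts with $S_n=0$, we obtain
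\[
\sum_{i=1}^nw_i(\xi_i^2-\xi_i\eta_i)
=\sum_{i=1}^n\big(y_i^2\xi_i^2-(w_i-d_i)\xi_i\eta_i+c^2\eta_i^2\big)
+\sum_{k=1}^{n-1}(d_{k+1}-d_k)S_k .
\]
The $i$th term of the first sum on the right is at least $(y_i|\xi_i|-c|\eta_i|)^2$. The terms of the second sum are nonnegative by \eqref{eq:partial}. This proves \eqref{eq:form}.
\end{proof}

The theorem passes to arbitrary nonsingular stochastic TP factors. The following corollary extends parts (ii) and (iii) of Corollary 3.2 of \cite{dp}. The products $K^TM$ considered there are covered by transposition.

\begin{corollary}\label{cor:K}
Let $M$ be an $N\times n$ TP matrix of rank $n$, let $K$ be an $n\times n$ nonsingular stochastic TP matrix, and let $A=MK$.
\begin{itemize}
\item[(i)] If $N=n$ and $r\ge\|M\|_\infty$, then $(r/\lambda_i(M)-1)_i\preceq(r/\lambda_i(A)-1)_i$.
\item[(ii)] If $r=\|Me\|_2^2$, then $(r/\sigma_i(M)^2-1)_i\preceq(r/\sigma_i(A)^2-1)_i$.
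\item[(iii)] Inequality \eqref{eq:intro2} holds for every $w\in W_n$.
\end{itemize}
\end{corollary}

\begin{proof}
Multiplication on the right by a matrix \eqref{eq:E} preserves total positivity, rank and row sums. So (i) and (iii) follow from Theorem \ref{thm:known} (i) and repeated use of Theorem \ref{thm:elem}.

For (ii), let $G=M^TM$. The matrices $G$ and $K^TG$ are nonsingular and TP. Since $Ke=e$, the entries of each of them add up to $e^TGe=r$, so both have $\infty$-norm at most $r$. Apply (i) to pass from $G$ to $GK$. The transpose $K^TG$ has the same eigenvalues as $GK$. Apply (i) again to pass from $K^TG$ to $K^TGK=A^TA$.
\end{proof}

We now state the consequence for collocation matrices. A nonsingular stochastic TP matrix $X$ has $\lambda_1(X)=1$, and we write
\[
\omega(X):=\big(1/\lambda_i(X)-1\big)_{i=2}^n\in[0,\infty)^{n-1}.
\]

\begin{corollary}\label{cor:B}
Let $b$ be the normalized B-basis of an $n$-dimensional space and $u$ an NTP basis of the same space. Let $M$ and $A$ be their collocation matrices at $t_1<\cdots<t_N$, and assume that $M$ has rank $n$.
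\begin{itemize}
\item[(i)] If $N=n$, then $\omega(M)\preceq\omega(A)$; that is, \eqref{eq:intro1} holds.
\item[(ii)] $(N/\sigma_i(M)^2-1)_i\preceq(N/\sigma_i(A)^2-1)_i$.
\item[(iii)] Inequality \eqref{eq:intro2} holds for every $w\in W_n$.
\end{itemize}
In particular, for every $k$, the product $\sigma_k\cdots\sigma_n$ is at least as large for $M$ as for $A$, and so is $\lambda_k\cdots\lambda_n$ when $N=n$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:known} (ii), $A=MK$ with $K$ nonsingular, stochastic and TP. Since $M$ is stochastic, $\|M\|_\infty=1$ and $\|Me\|_2^2=N$, and Corollary \ref{cor:K} applies. The last assertion follows from Lemma \ref{lem:maj} (iii).
\end{proof}

Parts (i) and (ii) also hold for tensor products. This extends the comparisons of the minimal eigenvalue and singular value in \cite{dop}.

\begin{corollary}\label{cor:tensor}
For $h=1,2$, let $M_h$ and $A_h$ be as in Corollary \ref{cor:B}, with $N_h$ nodes. Then part {\rm(ii)} of that corollary holds for $M=M_1\otimes M_2$, $A=A_1\otimes A_2$ and $N=N_1N_2$. If $M_1$ and $M_2$ are square, so does part {\rm(i)}.
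\end{corollary}

\begin{proof}
In both cases, the numbers to be compared are $(1+x)(1+x')-1$, where $x\geq0$ and $x'\geq0$ run over the corresponding numbers for the two factors. For fixed $x'$, this equals $(1+x')x+x'$. So Lemma \ref{lem:maj} (iii) and (i) allow us to replace $M_1$ by $A_1$, and then $M_2$ by $A_2$.
\end{proof}

The next theorem shows that Corollary \ref{cor:B} (i) accounts for every optimality criterion based on the eigenvalues. No regularity of the criterion is assumed.

\begin{theorem}\label{thm:conv1}
For a symmetric function $\Phi:[0,\infty)^{n-1}\to\RR$, the following properties are equivalent.
\begin{itemize}
\item[(i)] $\Phi(\omega(M))\le\Phi(\omega(A))$ for all $M$ and $A$ as in Corollary \ref{cor:B} with $N=n$.
\item[(ii)] The same inequality holds for all such $M$ and $A$ arising from the space of continuous piecewise linear functions on $[1,n]$ with integer knots.
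\item[(iii)] $\Phi(x)\le\Phi(y)$ whenever $x\preceq y$.
\end{itemize}
\end{theorem}

\begin{proof}
Corollary \ref{cor:B} shows that (iii) implies (i), and (i) clearly implies (ii). Assume (ii). By Lemma \ref{lem:maj} (ii), it is enough to show that $\Phi$ does not decrease under the moves (a) and (b).

The normalized B-basis $b$ of the space in (ii) consists of the linear B-splines, with $b_i(k)=\delta_{ik}$. Given $x=(x_2,\ldots,x_n)\in[0,\infty)^{n-1}$, put $\mu_i=1/(1+x_i)$, and take the nodes $t_1=1$ and $t_i=i-1+\mu_i$ for $i\geq2$. The collocation matrix is
\begin{equation}\label{eq:hat}
M=\begin{pmatrix}1\\1-\mu_2&\mu_2\\&\ddots&\ddots\\&&1-\mu_n&\mu_n\end{pmatrix},
\end{equation}
so $\omega(M)$ is a permutation of $x$. Each $A=ME(\theta)$ is the collocation matrix of the NTP basis $bE(\theta)$. Since $\Phi$ is symmetric, we may assume that the entries affected by the move are the last ones.

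For move (a), take $j=n$ and $l=n-1$. Then $A$ is lower triangular, and its diagonal differs from that of $M$ only in that $\mu_n$ becomes $(1-\theta)\mu_n$. So $x_n$ can be raised to any larger value.

For move (b), we have $n\ge3$ and $\alpha:=\mu_{n-1}$, $\beta:=\mu_n$ lie in $(0,1)$. Take $j=n-1$ and $l=n$. Then $A$ is block lower triangular with the same first $n-2$ rows as $M$, and its last diagonal block is
\[
B=\begin{pmatrix}\alpha(1-\theta)&\alpha\theta\\(1-\beta)(1-\theta)&\beta+(1-\beta)\theta\end{pmatrix}.
\]
We have $\det B=\alpha\beta(1-\theta)$ and $\det(I-B)=(1-\alpha)(1-\beta)(1-\theta)$. Hence the two numbers $1/\lambda_i(B)-1$ have product
\[
\det(I-B)/\det B=x_{n-1}x_n
\]
for all $\theta$. The larger one depends continuously on $\theta$ and equals $\max(x_{n-1},x_n)$ at $\theta=0$. It tends to infinity as $\theta\to1$, because $\det B\to0$. So every move (b) is realized.
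\end{proof}

For singular values, the exponents allowed in Corollary \ref{cor:B} (iii) are the only possible ones, even for square matrices.

\begin{theorem}\label{thm:conv2}
Let $w\in\RR^n$. Inequality \eqref{eq:intro2} holds for all $M$ and $A$ as in Corollary \ref{cor:B} with $N=n$ if and only if $w\in W_n$.
\end{theorem}

\begin{proof}
Only the necessity remains to be proved. By Lemma \ref{lem:real}, inequality \eqref{eq:intro2} holds for every $n\times n$ stochastic STP matrix $M$ and $A=M\exp(tR)$, $t\ge0$. Differentiating at $t=0$ gives \eqref{eq:form} for the right singular vectors of $M$. By Lemma \ref{lem:frames} (i), both \eqref{eq:form} and \eqref{eq:partial} hold for every admissible basis. We always take $l=j+1$.

Placing $e_1$ in position $i$ among $e_2,\ldots,e_n$, with $j=1$, we get $w_i\ge0$ from \eqref{eq:form}. More generally, by Lemma \ref{lem:frames} (ii), an admissible basis of $\RR^d$ with $j<d\le n$ can be placed in any $d$ increasing positions. The other positions are filled with $e_{d+1},\ldots,e_n$, which contribute nothing to \eqref{eq:form}.

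\smallskip
\emph{Step 1: blocks.} Split $\{1,\ldots,n\}$ into consecutive blocks $J_s$, whose last indices are those $i$ such that $w_i<w_k$ for all $k>i$. Let $i_s$ be the last index of $J_s$, and put $p_s=w_{i_s}$ and $q_s=\max_{i\in J_s}w_i$. Then
\begin{equation}\label{eq:blocks}
w_i\le q_s\quad\text{and}\quad w_k\ge p_s\qquad\text{whenever } i\in J_s\text{ and }k\ge i .
\end{equation}
If $q_s>p_s$, choose $h_s\in J_s$ with $w_{h_s}=q_s$, so that $h_s<i_s$. For $x\ge0$ and $\alpha\in[0,\pi/2]$, define
\begin{align*}
\psi_s(x,\alpha)&:=q_s\sin^2\alpha+p_s\cos^2\alpha-\sqrt x\,(q_s-p_s)\sin\alpha\cos\alpha,\\
\phi_s(x)&:=\min_\alpha\psi_s(x,\alpha)=\frac{p_s+q_s}2-\frac{q_s-p_s}2\sqrt{1+x}.
\end{align*}
The function $\phi_s$ is convex and nonincreasing, and $\phi_s(0)=p_s$.

Suppose that a pair \eqref{eq:rot} occupies the positions $h_s$ and $i_s$. Let $\rho=e_j^Tf\ne0$ and $\rho'=e_{j+1}^Tg$. The products $\xi_i\eta_i$ at these two positions are $\epsilon\rho\rho'\sin\alpha\cos\alpha$ and its negative. In the bases used below, only such pairs have nonzero products $\xi_i\eta_i$, and different pairs lie in different blocks. So \eqref{eq:partial} with $k=h_s$ gives $\epsilon\rho\rho'\sin\alpha\cos\alpha\ge0$. The contribution of the pair to \eqref{eq:form} is therefore
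\begin{equation}\label{eq:contr}
\rho^2\,\psi_s(\rho'^2/\rho^2,\alpha).
\end{equation}
If $q_s>p_s$, taking $d=2$, $j=1$, $f=e_1$ and $g=e_2$ gives $\phi_s(1)\ge0$. If $q_s=p_s$, then $\phi_s$ is the constant $p_s\ge0$. Hence, for all $s$,
\begin{equation}\label{eq:one}
\phi_s(x)\ge0\qquad(0\le x\le1).
\end{equation}

\smallskip
\emph{Step 2: two blocks.} We claim that, for all $s,s'$ and $0\le x<1<x'$,
\begin{equation}\label{eq:two}
(x'-1)\phi_s(x)+(1-x)\phi_{s'}(x')\ge0 .
\end{equation}
Put $m=(x'-1)/(x'-x)$ and $m'=(1-x)/(x'-x)$. These numbers are positive, $m+m'=1$ and $mx+m'x'=1$. If $s=s'$, the claim follows from convexity and \eqref{eq:one}. If $q_{s'}=p_{s'}$, both terms of \eqref{eq:two} are nonnegative. So let $s\ne s'$ and $q_{s'}>p_{s'}$.

Suppose first that $q_s>p_s$, and take $d=4$, $j=2$. Choose orthonormal bases $\{f,f'\}$ of the span of $e_1,e_2$ and $\{g,g'\}$ of the span of $e_3,e_4$, with
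\[
(e_2^Tf)^2=m,\quad(e_2^Tf')^2=m',\quad(e_3^Tg)^2=mx,\quad(e_3^Tg')^2=m'x' .
\]
List the unprimed vectors first if $s<s'$, and last otherwise. In a plane, every orthonormal basis whose first vector is nonnegative is admissible, so both bases can be chosen admissible. Apply Lemma \ref{lem:frames} (iii) to the pairs $(f,g)$ and $(f',g')$, with arbitrary angles $\alpha$ and $\alpha'$, and place them in the positions $h_s,i_s$ and $h_{s'},i_{s'}$. By \eqref{eq:form} and \eqref{eq:contr},
\[
m\,\psi_s(x,\alpha)+m'\psi_{s'}(x',\alpha')\ge0 .
\]
Minimizing over the angles gives \eqref{eq:two}.

Suppose now that $q_s=p_s$. Since $\phi_s$ is a nonnegative constant, it is enough to prove \eqref{eq:two} for $x=0$. In this case $m'x'=1$. We repeat the construction with $d=3$ and $g'=e_3$, omit $g$, and place $f$ itself in position $i_s$. This gives $mp_s+m'\psi_{s'}(x',\alpha')\ge0$ for all $\alpha'$, as required.

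\smallskip
\emph{Step 3: the choice of $c$.} Let
\[
\mu:=\inf\{\phi_s(x)/(1-x):\ s\text{ arbitrary},\ 0\le x<1\}.
\]
By \eqref{eq:one}, $\mu\ge0$. Taking $x=0$ gives $\mu\le\min_sp_s=\min_iw_i$. For all $s$ and all $x\ge0$ we have $\phi_s(x)\ge\mu(1-x)$. For $x<1$ this is the definition of $\mu$, for $x=1$ it is \eqref{eq:one}, and for $x>1$ it follows from \eqref{eq:two}.

Fix $s$, and put $P=\sqrt{p_s-\mu}$ and $Q=\sqrt{q_s-\mu}$. The inequality $\psi_s(x,\alpha)\ge\mu(1-x)$ reads
\[
\mu x-\sqrt x\,(Q^2-P^2)\sin\alpha\cos\alpha+Q^2\sin^2\alpha+P^2\cos^2\alpha\ge0\qquad(x\ge0).
\]
The coefficient of $\sqrt x$ is nonpositive, so the discriminant with respect to $\sqrt x$ is nonpositive. For $0<\alpha<\pi/2$, this means that
\[
(Q^2-P^2)^2\le4\mu\Big(\frac{Q^2}{\cos^2\alpha}+\frac{P^2}{\sin^2\alpha}\Big).
\]
The infimum of the last parenthesis is $(P+Q)^2$. Hence $Q-P\le2\sqrt\mu$. Finally, let $c=\sqrt\mu$ and $y_i=\sqrt{w_i-\mu}$. By \eqref{eq:blocks}, $y_i-y_k\le2c$ for all $i<k$, and so $w\in W_n$.
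\end{proof}

Although $\sigma_1$ and $\kappa_2=\sigma_1/\sigma_n$ are not monotone \cite{dp}, the last theorem gives the exact powers of the determinant that control them.

\begin{corollary}\label{cor:exp}
Let $M$ and $A$ be as in Corollary \ref{cor:B} with $N=n$, and let $\delta=\det A/\det M\in(0,1]$. Then:
\begin{itemize}
\item[(i)] $\sigma_k(A)\le\delta^{-(\sqrt2-1)/2}\,\sigma_k(M)$ for $k=1,\ldots,n-1$;
\item[(ii)] $\sigma_1(A)\ge\delta\,\sigma_1(M)$;
\item[(iii)] $\delta\,\kappa_2(M)\le\kappa_2(A)\le\delta^{-\sqrt2}\,\kappa_2(M)$.
\end{itemize}
For each $n\ge2$, none of these exponents can be replaced by one of smaller absolute value.
\end{corollary}

\begin{proof}
The determinant is the product of the singular values. So the four inequalities, with exponents of absolute value $t$, are \eqref{eq:intro2} for
\[
w=te+e_k,\qquad w=te-e_1,\qquad w=te-e_1+e_n,\qquad w=te+e_1-e_n .
\]
By Remark \ref{rem:W}, the first vector belongs to $W_n$ if and only if $t+1\le\gamma t$, that is, $t\ge(\sqrt2-1)/2$. The second and the third belong to $W_n$ if and only if $t\ge1$. The fourth does if and only if $t+1\le\gamma(t-1)$, that is, $t\ge\sqrt2$. Now apply Theorem \ref{thm:conv2}.
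\end{proof}

\section{Examples and further questions}

The inequalities of Section 3 apply, in particular, to the Bernstein, rational Bernstein, B-spline, NURBS and trigonometric normalized B-bases listed in Section 3 of \cite{dp}. The following exact examples illustrate their content.

\begin{exs}
\begin{itemize}
\item[(a)] Let $M$ be the matrix \eqref{eq:hat} with $n=3$ and $\mu_2=\mu_3=1/2$. Its eigenvalues are $1,1/2,1/2$. For any NTP basis of the space, \eqref{eq:known} gives $\lambda_3(A)\le1/2$, and \eqref{eq:intro1} adds
\[
\lambda_2(A)+\lambda_3(A)\le1 .
\]
For $A=ME(\theta)$ with $j=2$ and $l=3$, the eigenvalues are $1$ and $(1\pm\sqrt\theta)/2$. So the new inequality is an equality for every $\theta$. Also $\lambda_2(A)>\lambda_2(M)$ for $\theta>0$, so the eigenvalues cannot be compared one by one. The spectrum $1,4/5,1/4$ satisfies all the comparisons of the products $\lambda_k\cdots\lambda_n$ with those of $M$, but \eqref{eq:intro1} excludes it.

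\item[(b)] Let $n\ge3$, and let $f$ be continuous on $[0,\infty)$. By Theorem \ref{thm:conv1} and Lemma \ref{lem:maj} (ii), the normalized B-basis always minimizes $\sum_if(1/\lambda_i-1)$ if and only if $f$ is nondecreasing and $f(\exp t)$ is convex in $t$. In particular, it minimizes $\sum_i(1/\lambda_i-1)^p$ for every $p>0$.

\item[(c)] The constant $\gamma$ already appears for $n=2$ and $M=I$. The singular values of $A=E(\theta)$ are $1+\theta(-1\pm\sqrt2)/2+O(\theta^2)$. So \eqref{eq:intro2} forces $(\sqrt2-1)w_1\le(\sqrt2+1)w_2$, that is, $w_1\le\gamma w_2$.
\end{itemize}
\end{exs}

\begin{rem}
The converse results concern inequalities valid for all spaces of a given dimension and all nodes. A particular space, such as that of the polynomials of a given degree, may satisfy more. Two further questions are not answered here. First, Theorem \ref{thm:conv1} joins two comparable spectra by a chain of examples. It does not describe which pairs of spectra are realized by a single pair $(M,A)$. Second, Theorem \ref{thm:conv2} classifies the products of powers of singular values. Corollary \ref{cor:B} (ii) supplies criteria of another form, and we do not know a description of all the functions of the singular values that the normalized B-basis optimizes.
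\end{rem}

\end{document}
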